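\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\PP{\mathbb{P}} \def\e{\varepsilon}
\def\vx{\mathbf{x}} \def\vy{\mathbf{y}} \def\va{\mathbf{a}} \def\vb{\mathbf{b}}
\def\cI{\mathcal{I}} \def\cC{\mathcal{C}} \def\cE{\mathcal{E}} \def\cB{\mathcal{B}} \def\cU{\mathcal{U}}

\title{Annealing over Unreliable Networks:\\ Consensus on the Wrong Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines which minimum of a nonconvex sum is found by distributed annealing when links fail at random. The graphs are i.i.d.\ and connected in the mean. The noise is proportional to the step size, as in the classical logarithmic schedule and in stochastic gradient descent. The agents always reach consensus, but not necessarily on the minimum that a centralized algorithm finds. If the graph is disconnected with positive probability, however small, then any prescribed nondegenerate local minimum is the limit for some division of the objective among the agents. Up to constants, the largest gradient scale at which global optimality is guaranteed is $\sigma\sqrt h$, where $\sigma$ is the noise level and $h$ is a Cheeger constant formed from outage probabilities. On large rings and tori the algorithm can fail even with identical objectives, at every noise level and every positive failure probability. On a ring of $N$ agents the barrier between two wells falls from order $N$ to order $\log N$, and the limit is decided by steepness instead of depth.
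\end{abstract}

\section{Introduction}
This paper studies the limit of annealing in a network with unreliable links. There are $N$ agents, and agent $n$ knows a smooth, possibly nonconvex function $U_n:\R^d\to\R$, for instance the empirical risk of its own data. The agents seek a global minimum of
\begin{equation}
U(z)=\frac1N\sum_{n=1}^N U_n(z).
\end{equation}
Swenson, Kar, Poor and Moura \cite{SKPM} proposed the consensus + innovations recursion
\begin{equation}\label{eq:update}
x_n(t+1)=x_n(t)-\beta_t\sum_{l\in\Omega_n(t)}\big(x_n(t)-x_l(t)\big)-\alpha_t\big(\nabla U_n(x_n(t))+\zeta_n(t)\big)+\gamma_tw_n(t).
\end{equation}
Here $\Omega_n(t)$ is the random set of current neighbors of $n$, $\zeta_n(t)$ is gradient noise, and $w_n(t)$ is injected Gaussian noise. For i.i.d.\ graphs that are connected in the mean, they proved convergence in probability to the global minima, using the weights $\alpha_t\propto1/t$ and $\gamma_t^2\propto 1/(t\log\log t)$ of \cite{GM}. Their proof shows that disagreement is negligible, so that the network behaves like one centralized annealer. The same principle runs through the theory of decentralized learning: at small step sizes, the network affects only the transient \cite{POP}.

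With the weights of \cite{SKPM}, the temperature $\gamma_t^2/\alpha_t$ falls only like $1/\log\log t$. The classical schedule of Kushner \cite{Kushner},
\begin{equation}\label{eq:schedule}
\alpha_t=\frac{c_\alpha}{\log t}\quad\text{for $t$ large},\qquad \gamma_t=\sigma\alpha_t,
\end{equation}
cools like $1/\log t$. Noise proportional to the step size is also what stochastic gradient descent (SGD) generates by itself. We ask whether a network still behaves like a centralized algorithm in this regime, when the consensus weight is held constant.

There is a reason for doubt. Crossing a barrier takes about $1/\alpha$ iterations and has probability $e^{-\Theta(1/\alpha)}$. An outage that splits the network for $1/\alpha$ iterations has a probability of the same form. Such outages are invisible in the typical behavior of the algorithm, but they compete with the events that determine its limit.

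Our main contribution is to show that they do change the limit, and to determine when and how.
\begin{enumerate}
\item \emph{The sum does not determine the limit} (Theorem~\ref{th:any}). Suppose the graph is disconnected with positive probability. For every $U$ and every nondegenerate local minimum $b$, there are local objectives with average $U$ for which all agents converge to $b$.
\item \emph{The threshold for global optimality} (Theorem~\ref{th:threshold}). Define
\begin{equation}\label{eq:h}
h=\min_{1\le|S|\le N/2}\ \frac1{|S|}\log\frac1{\PP(\text{no link joins $S$ to its complement})},
\end{equation}
where $S$ ranges over sets of agents. Connectivity in the mean says only that $h>0$. For objectives with gradient scale $B$ and a fixed smoothness bound, global optimality holds if $B$ is below a constant multiple of $\sigma\sqrt h$. On every network, it can fail once $B$ exceeds another constant multiple of $\sigma\sqrt h$, even if all agents have the same objective.
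\item \emph{Large sparse networks select by steepness} (Theorem~\ref{th:large}). Let all agents have the same objective, and let links fail independently with probability $q\in(0,1)$. The barrier between wells, which is proportional to $N$ for reliable links, has order $\log N$ on a ring and $N^{1-1/D}$ on a torus of dimension $D\ge2$. A sufficiently steep well is selected whatever its depth. For a double well on a ring we obtain the exact selection rule. It involves neither $q$ nor the noise.
\end{enumerate}
Each statement applies both to the schedule \eqref{eq:schedule} and to the stationary law of the constant-step algorithm as the step size vanishes. The results are proved under Assumptions \ref{ass:U}--\ref{ass:noise}, which concern the objectives, the graphs and the noise, respectively.

\bigskip
\noindent\textbf{Related Work}.
The hypotheses of \cite{SKPM} on the objectives were relaxed in \cite{SSP}, with the same weights. In both papers $\gamma_t/\alpha_t\to\infty$, so our negative results do not contradict them. Decentralized Langevin sampling is studied in \cite{GGHZ,PBGG}. Leading-order independence of the network has been established for central limit theorems \cite{BFH}, for rates of convergence to stationary points \cite{KLBJS}, and for the stationary variance around a minimizer \cite{VMD}. References \cite{ZHCST,CWYS} show that disagreement biases decentralized SGD toward flat minima. They analyze typical fluctuations at a positive step size, whereas the effect found here is driven by rare events and persists as the step size tends to zero.

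Our method builds on Freidlin--Wentzell theory \cite{FW}. Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} used it to describe the long-run distribution of centralized SGD, and Theorem~\ref{th:limit}, our main tool, is a networked counterpart of their result. The price we assign to an outage comes from the exact rate of consensus found by Bajovi\'c, Xavier, Moura and Sinopoli \cite{BXMS}. For linear detection and inference recursions, outages are known to degrade error exponents unless the network is reliable enough \cite{BJXSM,Bajovic}. In those problems the limit is unaffected. We know of no earlier result on how link failures change the minimum that is selected.

\bigskip
\noindent\textbf{Organization}.
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:alg} specifies the algorithm. Section~\ref{sec:inter} states the assumptions and reduces the identification of the limit to a deterministic control problem. Section~\ref{sec:main} states and proves the three main theorems.

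\subsection{Notation}\label{sec:notation}
We write $|\cdot|$ for the Euclidean norm, the operator norm and cardinality. A network state is $\vx=(x_1,\dots,x_N)\in\R^{Nd}$, with average $\bar x$. For $a\in\R^d$, the consensus state $(a,\dots,a)$ is written $\va$. Matrices of size $N\times N$ act blockwise on network states. A local minimum is \emph{nondegenerate} if its Hessian is positive definite. The links of a graph that join a set $S$ to its complement $S^c$ form the set $\partial S$.

Positive constants $c,C$ may change from line to line. They never depend on the step size or on the realization of the graphs. For relative entropy and total variation we use the standard bounds $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ \cite[Sec.~2.4]{Tsybakov}.

\section{Algorithm}\label{sec:alg}
We consider \eqref{eq:update} with a deterministic initial state, $\beta_t\equiv\beta>0$ and $\gamma_t=\sigma\alpha_t$, where $\sigma>0$. Let $L_t$ be the Laplacian of the graph $G_t$ used at time $t$, and put $W_t=I-\beta L_t$. The gradient noise has the form $\zeta_n(t)=A_n(x_n(t))\xi_n(t)$, where $A_n$ is a matrix-valued function and $\xi_n(t)$ is a random vector.

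Collect the noise variables in $v_t=(\xi_n(t),w_n(t))_{n\le N}$. Let $A(\vx)$ be the matrix for which the $n$th block of $A(\vx)v$ is $\sigma w_n-A_n(x_n)\xi_n$. With $F(\vx)=\sum_nU_n(x_n)$, the recursion reads
\begin{equation}\label{eq:vec}
\vx_{t+1}=W_t\vx_t+\alpha_tf(\vx_t,v_t),\qquad f(\vx,v)=-\nabla F(\vx)+A(\vx)v .
\end{equation}
We call it \emph{annealed} when $\alpha_t$ is given by \eqref{eq:schedule}. Unless we say so, the step size is a small constant $\alpha$.

\begin{remark}
This noise model includes SGD. If $U_n$ is an average of finitely many losses, let the columns of $A_n$ be their gradients minus $\nabla U_n$, and let $\xi_n(t)$ be the centered vector of sampling weights.
\end{remark}

\section{Intermediate Results}\label{sec:inter}
Section~\ref{sec:tech} gives the assumptions and three technical lemmas. Section~\ref{sec:classical} recalls two classical theorems. Section~\ref{sec:outages} combines these to identify the limit of \eqref{eq:vec}.

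\subsection{Technical Results}\label{sec:tech}
\begin{assumption}\label{ass:U}
Each $U_n$ is $C^2$ with Lipschitz gradient, and $\liminf_{|z|\to\infty}\langle z,\nabla U_n(z)\rangle/|z|^2>0$. The set $\cC$ of critical points of $U$ is finite.
\end{assumption}

\begin{assumption}\label{ass:G}
The graphs $G_t$ are undirected and i.i.d., and $\lambda_2(\E L_t)>0$. All degrees are a.s.\ less than $1/\beta$.
\end{assumption}

\begin{assumption}\label{ass:noise}
Each $A_n$ is Lipschitz, with $|A_n|\le R_A$. The vectors $\xi_n(t)$ are identically distributed in $t$, have mean zero, and satisfy $|\xi_n(t)|\le R_\xi$. The $w_n(t)$ are standard Gaussian. All the $\xi_n(t)$, $w_n(t)$ and $G_t$ are mutually independent.
\end{assumption}

These assumptions are in force throughout. Let $\cI(v)=\sup_p\{\langle p,v\rangle-\log\E e^{\langle p,v_0\rangle}\}$. It is infinite unless the $\xi$-part of $v$ lies in a fixed bounded set. By Hoeffding's lemma, $\cI(\xi,w)\ge|\xi|^2/(2R_\xi^2)+|w|^2/2$, with equality when $\xi=0$. Consequently
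\begin{equation}\label{eq:subg}
|A(\vx)v|^2\le2\bar\sigma^2\cI(v),\qquad \bar\sigma^2=\sigma^2+R_A^2R_\xi^2 .
\end{equation}
When $\zeta=0$ we take $\bar\sigma=\sigma$. A \emph{control} on $[0,T]$ is a measurable function $v(\cdot)$ with finite \emph{action} $\int_0^T\cI(v(s))\,ds$. Its distance from the realized noise is
\[
\Delta(v)=\max_{t\le T/\alpha}\Big|\alpha\sum_{r<t}v_r-\int_0^{\alpha t}v(s)\,ds\Big| .
\]

The first lemma says that repeated averaging moves a vector along a path of bounded length, in whatever order the averages are taken. Results of this type are known \cite{VEB,Chazelle}; we include a short proof.

\begin{lemma}\label{lm:bv}
Let $\mathcal M$ be a finite set of symmetric stochastic $N\times N$ matrices with positive diagonals. There is $C$ such that, for all $t$ and all $M_1,\dots,M_t\in\mathcal M$,
\[
\sum_{r=1}^t|(I-M_r)M_{r-1}\cdots M_1|\le C,\qquad \sum_{r=1}^t|M_t\cdots M_{r+1}(I-M_r)|\le C .
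\]
\end{lemma}
\begin{proof}
Consider the seminorm $Q(y)=\sum_{n,l}|y_n-y_l|$ on $\R^N$. Let $y=M1_S$ with $M\in\mathcal M$. Then $y\in[0,1]^N$, its entries sum to $|S|$, and it is positive on $S$. If $y\ne1_S$, some entry therefore lies in $(0,1)$, and
\[
Q(y)<\sum_{n,l}\big(y_n(1-y_l)+y_l(1-y_n)\big)=2|S|(N-|S|)=Q(1_S).
\]
The strict inequality comes from a term with $n=l$. As there are finitely many pairs $(M,S)$, we have $Q(1_S)-Q(M1_S)\ge c|(I-M)1_S|$ for all of them.

Any $y\in\R^N$ is a constant vector plus $\sum_j\lambda_j1_{S_j}$, with nested sets $S_j$ and $\lambda_j\ge0$, and then $Q(y)=\sum_j\lambda_jQ(1_{S_j})$. The triangle inequality gives $Q(y)-Q(My)\ge c|(I-M)y|$. Telescoping this for each basis vector proves the first bound. The second is the transpose of the first for the reversed sequence.
\end{proof}

Write $\Phi(t,r)=W_{t-1}\cdots W_r$, with $\Phi(t,t)=I$. The next lemma replaces the noise by a control, uniformly over all sequences of graphs.

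\begin{lemma}\label{lm:compare}
Fix $T,R>0$. Let $v$ be a control on $[0,T]$ with action at most $R$, let $|\vy_0|\le R$, and define
\begin{equation}\label{eq:y}
\vy_{t+1}=W_t\vy_t+g_t,\qquad g_t=\int_{\alpha t}^{\alpha(t+1)}f(\vy_t,v(s))\,ds .
\end{equation}
There is $C=C(T,R)$ such that, up to iteration $T/\alpha$,
\[
|\vy_t|\le C,\qquad|g_t|\le C\sqrt\alpha,\qquad\sum_t|\vy_{t+1}-\vy_t|\le C,\qquad|\vx_t-\vy_t|\le C\big(|\vx_0-\vy_0|+\Delta(v)\big).
\]
\end{lemma}
\begin{proof}
Since $|W_t|\le1$ and $\int|v|^2\le C$, the Gronwall and Cauchy--Schwarz inequalities give the first two bounds and $\sum_t|g_t|\le C$. The third follows by applying Lemma~\ref{lm:bv} to each term of $\vy_t=\Phi(t,0)\vy_0+\sum_{r<t}\Phi(t,r+1)g_r$. For the fourth, write
\begin{align*}
\vx_t-\vy_t={}&\Phi(t,0)(\vx_0-\vy_0)+\alpha\sum_{r<t}\Phi(t,r+1)\big(f(\vx_r,v_r)-f(\vy_r,v_r)\big)\\
&+\sum_{r<t}\Phi(t,r+1)A(\vy_r)\Big(\alpha v_r-\int_{\alpha r}^{\alpha(r+1)}v\Big).
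\end{align*}
The sequence $r\mapsto\Phi(t,r+1)A(\vy_r)$ is bounded and has total variation at most $C$, by Lemma~\ref{lm:bv} and the third bound. Summation by parts bounds the last sum by $C\Delta(v)$. The maps $f(\cdot,v_r)$ have a common Lipschitz constant, because the $\xi_n(r)$ are bounded and the Gaussian noise is additive. Gronwall's inequality completes the proof.
\end{proof}

The third lemma reduces the annealed recursion to the constant-step one. Its proof uses coupling by change of measure, as in \cite{ATW}, and the weighted distance of \cite{HM}.

\begin{lemma}\label{lm:mix}
For small $\alpha$, the chain \eqref{eq:vec} has a unique invariant law $\mu_\alpha$, whose second moment is bounded uniformly in $\alpha$. There is $C_0$, depending on the objectives, the network and the noise, such that for $c_\alpha>C_0$ the annealed recursion satisfies
\[
\mathrm{TV}\big(\mathrm{Law}(\vx_t),\mu_{\alpha_t}\big)=O(t^{-1/4}).
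\]
\end{lemma}
\begin{proof}
There are finitely many possible matrices $W$, and their eigenvalues lie in $(-1,1]$. Thus $|W\vx|^2\le|\vx|^2-c|\vx-W\vx|^2$. The negative term absorbs the cross term $2\alpha\langle\vx-W\vx,\nabla F\rangle$, giving
\[
|W\vx-\alpha\nabla F(\vx)|^2\le|\vx|^2-2\alpha\langle\vx,\nabla F(\vx)\rangle+C\alpha^2|\nabla F(\vx)|^2 .
\]
Hence, for small $\alpha$,
\begin{equation}\label{eq:drift}
\E\big[|\vx_{t+1}|^2\mid\vx_t\big]\le(1-c\alpha)|\vx_t|^2+C\alpha .
\end{equation}
With $k=\lceil1/\alpha\rceil$, it follows that $\E|\vx_k|^2\le\lambda|\vx_0|^2+C_1$, where $\lambda<1$ and $C_1$ do not depend on $\alpha$.

Given another initial state $\vx_0'$, set $\vx_t'=\vx_t+(1-t/k)\Phi(t,0)(\vx_0'-\vx_0)$. Then $\vx_k'=\vx_k$. Moreover, $\vx'_t$ obeys \eqref{eq:vec} with the Gaussian vector at time $t$ shifted by a vector of norm at most $C|\vx_0'-\vx_0|$. Given the graphs and the $\xi$'s, this shift depends only on earlier Gaussian vectors. By the chain rule, the $k$-step laws from the two initial states have relative entropy at most $Ck|\vx_0'-\vx_0|^2$.

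Put $Z=|\vx_0|^2+|\vx_0'|^2$. If $Z\le4C_1/(1-\lambda)$, the two laws can therefore be coupled to agree with probability at least $p=e^{-C_2/\alpha}$. Define
\[
\mathsf d(\vx,\vx')=1_{\vx\ne\vx'}\big(1+\kappa|\vx|^2+\kappa|\vx'|^2\big),\qquad\kappa=p/(4C_1).
\]
After $k$ steps the expected distance is at most $1-p/2+\lambda\kappa Z$ in the case just considered, and at most $1+\frac{1+\lambda}2\kappa Z$ otherwise. Both quantities are at most $(1-cp)(1+\kappa Z)$. So the $k$-step kernel is a contraction in the weighted total variation distance induced by $\mathsf d$. This gives existence and uniqueness of $\mu_\alpha$, and the bound $C(1+|\vx_0|^2)(1-cp)^j$ on the distance to $\mu_\alpha$ after $jk$ steps. The moment bound follows from \eqref{eq:drift}.

For the annealed recursion, \eqref{eq:drift} gives $\sup_t\E|\vx_t|^2<\infty$. Over the $\lfloor\sqrt t\rfloor$ iterations before $t$, compare it with the chain whose step is frozen at $\alpha_t$. In this window $\alpha_r/\alpha_t=1+O(t^{-1/2})$. Given the current state, graph and $\xi$, the two one-step laws are Gaussian, with relative entropy at most $C(1+|\vx_r|^2)/t$. The total relative entropy is thus $O(t^{-1/2})$, and the total variation distance is $O(t^{-1/4})$. For the frozen chain, $k=O(\log t)$ and $p=t^{-C_2/c_\alpha}$. If $c_\alpha>2C_2$, its distance to $\mu_{\alpha_t}$ at the end of the window decays faster than any power of $t$.
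\end{proof}

\subsection{Classical Results: Large Deviations and Spanning Trees}\label{sec:classical}
\begin{theorem}[Mogulskii; see {\cite[Sec.~5.1]{DZ}}]\label{th:mog}
Fix $T,\delta,\eta>0$, $\lambda\ge0$ and a control $v$ on $[0,T]$. For all small $\alpha$,
\begin{gather*}
\PP(\Delta(v)<\delta)\ge\exp\Big(-\frac1\alpha\Big(\int_0^T\cI(v)+\eta\Big)\Big),\\
\PP\big(\Delta(v')\ge\delta\text{ for every control $v'$ of action at most }\lambda\big)\le e^{-(\lambda-\eta)/\alpha}.
\end{gather*}
\end{theorem}

\begin{theorem}[{\cite[Ch.~6, Lemma~3.1]{FW}}]\label{th:tree}
The stationary probability of a state $a$ of a finite irreducible Markov chain is proportional to the sum, over all spanning trees directed toward $a$, of the product of the transition probabilities along the edges of the tree.
\end{theorem}

\subsection{Consensus and Outages}\label{sec:outages}
A graph is \emph{possible} if it has positive probability. A partition $P$ of the agents is \emph{feasible} if its blocks are the connected components of the union of some nonempty set of possible graphs. A graph \emph{respects} $P$ if each of its links lies inside a block. Let $\Pi_P$ be the matrix that averages within blocks, and let
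\[
J(P)=-\log\PP(G_0\text{ respects }P).
\]
By Assumption~\ref{ass:G}, the trivial partition with one block is feasible and has $J=0$, and all other feasible partitions have $0<J<\infty$. If a set $S$ has $\PP(\partial S=\emptyset)>0$, the possible graphs with $\partial S=\emptyset$ generate a feasible partition $P_S$. It refines $\{S,S^c\}$, and $J(P_S)=-\log\PP(\partial S=\emptyset)$.

A \emph{plan} is a finite sequence of moves of the following two kinds.
\begin{itemize}
\item An \emph{exchange} replaces $\vx$ by $W\vx$, where $W$ belongs to a possible graph. It takes no time and costs nothing.
\item A \emph{phase} has a feasible partition $P$, a duration $\tau\ge0$ and a control $v$. It first replaces $\vx$ by $\Pi_P\vx$, and then runs
\[
\dot\vx=\Pi_P\big(-\nabla F(\vx)+u\big),\qquad u=A(\vx)v,
\]
for time $\tau$. It costs $\tau J(P)+\int_0^\tau\cI(v)$.
\end{itemize}
We refer to exchanges and projections as \emph{jumps}. Jumps preserve $\bar x$, and by Jensen's inequality they do not increase $\sum_n\psi(x_n)$ for any convex $\psi$. For $a,b\in\cC$, define the \emph{barrier} and the \emph{energy} by
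\[
V(a,b)=\inf\{\text{cost of a plan from }\va\text{ to }\vb\},\qquad
\cE(a)=\min_{\mathcal T}\sum_{(b\to b')\in\mathcal T}V(b,b'),
\]
where $\mathcal T$ ranges over the spanning trees of $\cC$ directed toward $a$.

Any square-integrable force $u$ can be produced by the Gaussian noise alone, with action $\int|u|^2/(2\sigma^2)$. In particular, steering a consensus state along a path $z(s)$ in this way costs, per agent,
\begin{equation}\label{eq:steer}
\frac1{2\sigma^2}\int|\dot z+\nabla U(z)|^2=\frac2{\sigma^2}\big(U(z_{\rm end})-U(z_{\rm start})\big)+\frac1{2\sigma^2}\int|\dot z-\nabla U(z)|^2 .
\end{equation}
If all $U_n$ equal $U$, the same formula applies to each block of a partition. Thus $V$ is finite, gradient descent is free, and reversed gradient descent costs $2N/\sigma^2$ times the gain in height. Within a bounded set, a straight segment of length $\delta$ traversed at unit speed costs $O(\delta)$. In upper bounds for $V$ we may therefore use trajectories that reach or leave a critical point only asymptotically.

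Let $\cB_\rho(a)$ be the open ball of radius $\rho$ around $\va$, and let $\cB_\rho=\bigcup_{a\in\cC}\cB_\rho(a)$.

\begin{lemma}\label{lm:det}
(i) Given $R,M,\rho>0$, there is $T_0$ such that any plan of cost at most $M$ that starts in $\{|\vx|\le R\}$ spends total time at most $T_0$ outside $\cB_\rho$.

(ii) For distinct $a,b\in\cC$ and small $\rho$, any plan from $\cB_{2\rho}(a)$ to $\cB_{2\rho}(b)$ costs at least $V(a,b)-C\rho$.
\end{lemma}
\begin{proof}
(i) Jumps do not increase $|\vx|$, and in a phase $\frac d{ds}|\vx|^2\le-c|\vx|^2+C+C|u|^2$. By \eqref{eq:subg}, the plan stays in a bounded set that depends only on $R$ and $M$. The phases with a nontrivial partition have total duration at most $CM$, and in them $\frac d{ds}U(\bar x)\le C(1+|u|^2)$. In the remaining phases the state is a consensus state, and $\frac d{ds}U(\bar x)\le-\frac12|\nabla U(\bar x)|^2+C|u|^2$. So the integral of $|\nabla U(\bar x)|^2$ over these phases is bounded. The integrand is bounded away from zero outside $\cB_\rho$.

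(ii) Jumps map $\cB_{2\rho}(a)$ into itself. So the plan has a first phase of positive duration, whose motion begins at a point $\vy=\Pi_P\vy$ of this ball. Replace all that precedes it by the segment from $\va$ to $\vy$, traversed with partition $P$. At the end of the plan, project to consensus and follow a segment to $\vb$. The added cost is $O(\rho)$.
\end{proof}

The next two lemmas show that plans describe the rare behavior of the algorithm.

\begin{lemma}\label{lm:lower}
Fix a plan from $\vy$ to $\vy'$ of duration $T$ and cost $M$, and let $\eta>0$. There is a neighborhood of $\vy$ such that, for all small $\alpha$ and all $\vx_0$ in it,
\[
\PP\big(|\vx_t-\vy'|<\eta\text{ for some }t\le(T+1)/\alpha\big)\ge e^{-(M+\eta)/\alpha}.
\]
\end{lemma}
\begin{proof}
By the Markov property, choosing neighborhoods backward from the last move, it suffices to prove the bound for one move of duration $\tau$, at a deterministic iteration $t$ with $\alpha t\to\tau$. An exchange is realized in one iteration with probability bounded away from zero.

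For a phase $(P,\tau,v)$, let $t=\lceil\tau/\alpha+\alpha^{-1/2}\rceil$, extend $v$ by zero, and define $\vy_r$ by \eqref{eq:y} with $\vy_0=\vy$. Condition on the event that $G_0,\dots,G_{t-1}$ respect $P$, which has probability $e^{-tJ(P)}$. The graphs remain i.i.d., and $\Pi_PW_r=W_r\Pi_P=\Pi_P$. Since $P$ is feasible, every nonzero vector in $\ker\Pi_P$ is strictly shortened by $W_r$ with positive conditional probability. By compactness, $\E|W_r\vx|\le(1-c)|\vx|$ on $\ker\Pi_P$. Hence
\[
\E|(I-\Pi_P)\vy_r|\le C(1-c)^r+C\sqrt\alpha .
\]
Also $\Pi_P\vy_{r+1}=\Pi_P\vy_r+\Pi_Pg_r$. This is an Euler scheme for the phase, with perturbations of total size at most $C\alpha\sum_r|(I-\Pi_P)\vy_r|$. By Gronwall's inequality, $\vy_t\to\vy'$ in conditional probability. The event $\{\Delta(v)<\delta\}$ is independent of the graphs. Theorem~\ref{th:mog} and Lemma~\ref{lm:compare}, with $\delta$ small, now give the bound.
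\end{proof}

\begin{lemma}\label{lm:upper}
Fix $T,R,M,\eta>0$. There is an integer $k$ such that the following holds for all small $\alpha$ and all $|\vx_0|\le R$, with probability at least $1-e^{-(M-\eta)/\alpha}$. There is a plan from $\vx_0$ of cost at most $M$, with one move for each $t<\lfloor T/\alpha\rfloor$, such that
\begin{enumerate}
\item[(i)] all but at most $k$ moves are phases of duration $\alpha$;
\item[(ii)] from its jump until its end, move $t$ stays within $\eta$ of $\vx_{t+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The exceptional event.} Let $\delta>0$ be small. Let $C_1$ be the constant of Lemma~\ref{lm:compare} for $T$ and $\max(R,M)$, and put $k=\lceil C_1/\delta\rceil$. A \emph{labeling} is a family of at most $k+1$ disjoint intervals of iterations below $T/\alpha$, each carrying a feasible partition $P$. Its price is the sum of $\alpha J(P)$ over all labeled iterations. It is \emph{valid} if each labeled graph respects its partition, which has probability $e^{-\text{price}/\alpha}$.

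Let $Y$ be the largest price of a valid labeling. Since the number of labelings is polynomial in $1/\alpha$, we have $\PP(Y\ge\lambda)\le e^{-(\lambda-o(1))/\alpha}$ for each $\lambda\geq0$. Let $\Theta$ be the infimum of the actions of controls with $\Delta(v)<\delta$. By Theorem~\ref{th:mog} it satisfies the same bound, and it is independent of $Y$. Splitting $[0,M]$ into finitely many short intervals gives $\PP(\Theta+Y\ge M)\le e^{-(M-\eta)/\alpha}$ for small $\alpha$. Outside this event, choose $v$ with $\Delta(v)<\delta$ and $\int\cI(v)+Y<M$, and define $\vy_t$ by \eqref{eq:y} with $\vy_0=\vx_0$.

\emph{The plan.} Divide the iterations into runs as follows. A run that starts at $t'$ contains the successive iterations $t\ge t'$ for as long as $|\vy_{t+1}-\vy_{t'}|\le\delta$. The first iteration that violates this belongs to no run, and a new run starts after it. Runs may be empty. As $\vy$ has variation at most $C_1$, at most $k$ iterations lie outside the runs.

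Label each nonempty run by the partition $P$ into components of the union of its graphs. This labeling is valid. For $t$ in the run and small $\alpha$, we have $|(I-W_t)\vy_t|\le2\delta+|g_t|\le3\delta$, and so $|(I-W_t)\vy_{t'}|\le5\delta$. The common fixed space of these $W_t$ is the range of $\Pi_P$, and there are only finitely many sets of graphs. Therefore
\begin{equation}\label{eq:nearP}
|(I-\Pi_P)\vy_t|+|(I-\Pi_P)\vy_{t+1}|\le C\delta\qquad\text{for $t$ in the run.}
\end{equation}
For such $t$, let move $t$ be the phase with partition $P$, duration $\alpha$ and control $v|_{[\alpha t,\alpha(t+1)]}$, and put $M_t=\Pi_P$. For all other $t$, let move $t$ be the exchange $M_t=W_t$. The cost is at most $\int\cI(v)+Y<M$.

\emph{Its accuracy.} Let $\phi_t$ be the state of the plan after $t$ moves. The plan is bounded, and during a phase it stays within $C\sqrt\alpha$ of $\Pi_P\phi_t$. In a run we have $\Pi_PW_t=\Pi_P$, so
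\[
\vy_{t+1}=M_t(\vy_t+g_t)+(I-M_t)e_t,\qquad e_t=(I-\Pi_P)\vy_{t+1}.
\]
Subtracting the integrated equation of the phase and using \eqref{eq:nearP}, we obtain
\[
\vy_{t+1}-\phi_{t+1}=M_t(\vy_t-\phi_t)+(I-M_t)e_t+e_t',
\]
with $|e_t|\le C\delta$ and $|e_t'|\le C\alpha(|\vy_t-\phi_t|+\delta+\sqrt\alpha)$. At an exchange, the same identity holds with $e_t=0$ and $e_t'=g_t$.

Now iterate the identity. Although there are about $T/\alpha$ errors $e_t$, each carries the factor $I-M_t$. By the second bound of Lemma~\ref{lm:bv}, applied to the matrices $W$ and $\Pi_P$ together, their total contribution is at most $C\delta$. Gronwall's inequality gives $|\vy_t-\phi_t|\le C(\delta+k\sqrt\alpha)$, with $C$ independent of $\delta$. Finally $|\vx_t-\vy_t|\le C\delta$ by Lemma~\ref{lm:compare}. Take $\delta$ small and then $\alpha$ small.
\end{proof}

By Lemmas \ref{lm:det}--\ref{lm:upper}, the probability of passing from near $\va$ to near $\vb$ within a large multiple of $1/\alpha$ iterations has exponential order $e^{-V(a,b)/\alpha}$. The argument of \cite[Ch.~6]{FW} now identifies the limit.

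\begin{theorem}[Consensus on a Point of Least Energy]\label{th:limit}
For every $\rho>0$, $\mu_\alpha(\cB_\rho)\to1$ as $\alpha\to0$. For every $a\in\cC$,
\begin{equation}\label{eq:gibbs}
\lim_{\rho\to0}\limsup_{\alpha\to0}\big|\alpha\log\mu_\alpha(\cB_\rho(a))+\cE(a)-\min\cE\big|=0 .
\end{equation}
If $c_\alpha>C_0$, the annealed recursion converges in probability to the set $\{\va:\cE(a)=\min\cE\}$.
\end{theorem}
\begin{proof}
Take $\rho<1$ small. Apply Lemma~\ref{lm:upper} with $M=1$ and $\eta=\rho/2$, and Lemma~\ref{lm:det}(i) with radius $\rho/2$. From any $|\vx_0|\le R$, with probability tending to one uniformly, at most $T_0/\alpha+k$ of the first $T/\alpha$ iterates lie outside $\cB_\rho$. By stationarity and the moment bound,
\[
\limsup_{\alpha\to0}\mu_\alpha(\cB_\rho^c)\le C/R^2+T_0/T .
\]
Letting $T\to\infty$ and then $R\to\infty$ proves the first claim.

Let $Z$ be the transition kernel of the chain observed at its successive visits to $\cB_\rho$. It preserves $\mu_\alpha(\cdot\mid\cB_\rho)$, and so does $\bar Z=\frac1m\sum_{r=1}^mZ^r$, where $m=\lfloor T/\alpha\rfloor$. We claim that, for a suitable $T=T(\rho)$ and all small $\alpha$,
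\begin{equation}\label{eq:trace}
\big|\alpha\log\bar Z(\vx,\cB_\rho(b))+V(a,b)\big|\le C\rho\qquad(\vx\in\cB_\rho(a),\ b\ne a).
\end{equation}

From each point of the closure of $\cB_\rho(a)$ there is a plan to $\vb$ of cost at most $V(a,b)+C\rho$. By Lemma~\ref{lm:lower} and compactness, there is $T$ for which the chain enters $\cB_\rho(b)$ within $m$ iterations with probability at least $e^{-(V(a,b)+C\rho)/\alpha}$. This entrance is one of the first $m$ returns to $\cB_\rho$. As $\alpha\log m\to0$, the lower bound in \eqref{eq:trace} follows.

For the upper bound, let $M$ be the bound in Lemma~\ref{lm:det}(ii) minus $\rho$. We may assume $M>0$. Take $T_0$ from Lemma~\ref{lm:det}(i) for this $M$ and radius $\rho/2$, and apply Lemma~\ref{lm:upper} with horizon $T+T_0+1$ and $\eta=\rho/2$. Outside the exceptional event, the chain returns at least $m$ times to $\cB_\rho$ within this horizon, and by Lemma~\ref{lm:det}(ii) it does not enter $\cB_\rho(b)$. This proves \eqref{eq:trace}.

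Average $\bar Z(\vx,\cB_\rho(b))$ over $\vx$ with respect to $\mu_\alpha(\cdot\mid\cB_\rho(a))$, which is defined because $\mu_\alpha$ has a positive density. The result is a stochastic matrix on $\cC$ with stationary vector $\mu_\alpha(\cB_\rho(a)\mid\cB_\rho)$. Theorem~\ref{th:tree} and \eqref{eq:trace} give \eqref{eq:gibbs}. The last claim follows from Lemma~\ref{lm:mix}.
\end{proof}

We say that the network \emph{selects} $b$ if $b$ is the unique minimizer of $\cE$. Then $\mu_\alpha$ concentrates at $\vb$, and every agent of the annealed recursion with $c_\alpha>C_0$ converges to $b$ in probability, from any initial state. A sufficient condition is
\begin{equation}\label{eq:select}
\max_{a\ne b}V(a,b)<\min_{a\ne b}V(b,a).
\end{equation}
Indeed, take a tree directed toward some $a\neq b$, delete the edge leaving $b$, and add the edge $a\to b$. Under \eqref{eq:select} this yields a strictly cheaper tree directed toward $b$.

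\section{Main Results}\label{sec:main}
If the graph is a.s.\ connected, only the trivial partition is feasible, and $V$ is the barrier of the centralized algorithm. We first show that in every other case the limit can be any nondegenerate local minimum. We then find the threshold below which the global minimum is safe, and finally treat large networks.

\subsection{Every Local Minimum Can Be the Limit}
\begin{theorem}\label{th:any}
Let the graphs and the noise satisfy Assumptions \ref{ass:G}--\ref{ass:noise}, and suppose $G_0$ is disconnected with positive probability. Let $U$ be any function with the properties in Assumption~\ref{ass:U}, and let $b$ be any nondegenerate local minimum of $U$. There are $U_1,\dots,U_N$ satisfying Assumption~\ref{ass:U}, with average $U$ and equal to $U$ outside a compact set, for which the network selects $b$.
\end{theorem}

These objectives have bounded gradient dissimilarity, as assumed in \cite{SKPM}. The construction uses forces that cancel at consensus, but move the average during a short outage.

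\begin{proof}
Take $b=0$. Choose $\rho\in(0,1)$ and $\nu>0$ with $\langle z,\nabla U(z)\rangle\ge\nu|z|^2$ for $|z|\le3\rho$, and choose $R>3\rho$ exceeding the norm of every critical point. Let $\chi$ be smooth, radial and compactly supported, equal to zero for $|z|\le\rho$, and with radial derivative $e^{-|z|}$ for $2\rho\le|z|\le R+1$. Choose a nonempty proper set $S$ with $\PP(\partial S=\emptyset)>0$, and put
\[
U_n=U+\kappa\frac N{|S|}\chi\quad(n\in S),\qquad U_n=U-\kappa\frac N{|S^c|}\chi\quad(n\notin S).
\]

While $|\vx|\le\rho$, every phase satisfies $\frac d{ds}|\vx|^2\le-2\nu|\vx|^2+2\langle\vx,u\rangle\le\bar\sigma^2\cI(v)/\nu$. Jumps do not increase $|\vx|$. Hence $V(b,a)\ge\nu\rho^2/\bar\sigma^2$ for all $a\ne b$, whatever the value of $\kappa$.

Now start from consensus at a point of norm $r\in[3\rho,R]$. Run a phase with partition $P_S$ and duration $\rho/(N\kappa)$, using the force $u_n=\nabla U(x_n)$. Its cost is $O(1/\kappa)$. The groups $S$ and $S^c$ move along the ray through the starting point. In the time variable $\kappa s$, their norms satisfy
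\[
r_1'=-\frac N{|S|}e^{-r_1},\qquad r_2'=\frac N{|S^c|}e^{-r_2},
\]
and they remain in $[2\rho,R+1]$. The norm of the average has derivative $e^{-r_2}-e^{-r_1}$, which is negative at positive times. By compactness, the phase reduces $|\bar x|$ by at least some $\delta>0$ independent of $r$ and $\kappa$.

Project to consensus and repeat. After at most $\lceil R/\delta\rceil$ repetitions we have $|\bar x|<3\rho$, and gradient descent leads to $b$ for free. Thus $V(a,b)=O(1/\kappa)$ for all $a\in\cC$, and \eqref{eq:select} holds for large $\kappa$.
\end{proof}

\subsection{The Threshold for Global Optimality}
In this subsection $\zeta=0$, so that the centralized algorithm finds the global minima. Let $\cU(B,L)$ be the class of $C^2$ functions $U_n$ with
\[
|\nabla U_n(z)-z|\le B,\qquad|\nabla^2U_n(z)|\le L\qquad\text{for all }z .
\]
These are the smooth $B$-Lipschitz losses with a unit quadratic regularizer added. Necessarily $L\ge1$. Recall the constant $h\in(0,\infty]$ from \eqref{eq:h}. The following lemma gives conditions under which outages cannot help the network to climb.

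\begin{lemma}\label{lm:climb}
Let $\zeta=0$, let $\mathcal D\subset\R^d$, and let $\Gamma,\Lambda,R>0$ satisfy
\begin{enumerate}
\item[(a)] $|\nabla U(y)|\le\Gamma$ and $|\nabla U_n(y)-\nabla U_n(z)|\le\Lambda|y-z|$ for all $y\in\mathcal D$, $z\in\R^d$ and $n$;
\item[(b)] $\langle z,\nabla U_n(z)\rangle\ge|z|^2/2$ for all $|z|\ge R$ and $n$;
\item[(c)] $R\ge4\Gamma(1+2\Lambda)$ and $\sigma^2h\ge24\Gamma\Lambda R$.
\end{enumerate}
If a plan starts at $\va$ with $a\in\cC$, and $\bar x(s)\in\mathcal D$ for $s\in[s_1,s_2]$, then its cost is at least
\[
\frac{2N}{\sigma^2}\big(U(\bar x(s_2))-U(\bar x(s_1))\big).
\]
\end{lemma}
\begin{proof}
Consider a phase whose partition $P$ has $k$ agents outside a largest block. We first show that
\begin{equation}\label{eq:Jk}
J(P)\ge hk/3\qquad\text{if }k>0 .
\end{equation}
It suffices to find a union of blocks with size in $[k/3,N/2]$. If the largest block has size at least $N/2$, take its complement. If its size lies in $[N/3,N/2]$, take the block itself. Otherwise add blocks until the total size first reaches $N/3$, and take the smaller of this union and its complement.

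Put $e_n=(|x_n|-R)_+$, and for $\theta\in\{0,1\}$ define
\[
\Psi_\theta(\vx)=\theta NU(\bar x)+\frac14\sum_ne_n^2 .
\]
Jumps do not increase $\Psi_\theta$. Its gradient $p$ has blocks $p_n=\theta\nabla U(\bar x)+e_nx_n/(2|x_n|)$, so $\Pi_Pp=p$ during the phase. Hence
\[
\frac{d\Psi_\theta}{ds}=\langle p,u-\nabla F\rangle\le\frac{|u|^2}4+|p|^2-\langle p,\nabla F\rangle .
\]
Suppose that $\theta=0$, or that $\bar x\in\mathcal D$. Expand the last two terms, and use $N\nabla U(\bar x)=\sum_n\nabla U_n(\bar x)$ with (a) and (b). The terms $e_n^2/4$ cancel, leaving
\[
|p|^2-\langle p,\nabla F\rangle\le\Gamma\Lambda\sum_n|x_n-\bar x|+\Big(\Gamma-\frac R4\Big)\sum_ne_n .
\]
Let $z$ be the projection onto $\{|z|\le R\}$ of the common state of the largest block. Then
\[
\sum_n|x_n-\bar x|\le2\sum_n|x_n-z|\le4Rk+2\sum_ne_n .
\]
By (c) and \eqref{eq:Jk}, $|p|^2-\langle p,\nabla F\rangle\le4\Gamma\Lambda Rk\le\sigma^2J(P)/2$. We conclude that
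\[
\frac{d\Psi_\theta}{ds}\le\frac{\sigma^2}2\big(\cI(v)+J(P)\big).
\]
Integrate with $\theta=0$ up to $s_1$ and with $\theta=1$ on $[s_1,s_2]$. The claim follows because $\Psi_0\ge0$, and because $\Psi_0(\va)=0$ by (b).
\end{proof}

\begin{theorem}\label{th:threshold}
Let $\zeta=0$, let $\sigma>0$, and let the graphs satisfy Assumption~\ref{ass:G}.
\begin{enumerate}
\item[(i)] Suppose $\cC$ is finite, all $U_n$ belong to $\cU(B,L)$, and $68\,BL\le\sigma\sqrt h$. Then
\[
\cE(a)-\min\cE=\frac{2N}{\sigma^2}\big(U(a)-\min U\big)\qquad\text{for all }a\in\cC .
\]
In particular, for $c_\alpha>C_0$ every agent of the annealed recursion converges in probability to the set of global minima of $U$.
\item[(ii)] There are absolute constants $B_0,L_0$ with the following property. Whenever $h<\infty$, there is $U\in\cU(B_0\sigma\sqrt h,L_0)$ on $\R$, with three critical points, such that for $U_1=\dots=U_N=U$ the network selects a local minimum that is not global.
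\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
For distinct $a,b\in\cC$, let $H(a,b)$ be the infimum of $\max U$ over continuous curves from $a$ to $b$. Normalize $U(0)=0$. Critical points lie in $\{|z|\le B\}$, where $U\le3B^2/2$, while $U>3B^2/2$ for $|z|>3B$. So $\{U\le H(a,b)\}$ is contained in $\mathcal D=\{|z|\le3B\}$.

Lemma~\ref{lm:climb} applies to $\mathcal D$ with $\Gamma=4B$, $\Lambda=L$ and $R=48BL$, since $24\cdot4\cdot48<68^2$. Along a plan from $\va$ to $\vb$, the average is continuous, so $U(\bar x)$ reaches $H(a,b)$. Stopping at the first such time gives the first inequality in
\[
H(a,b)\le U(a)+\frac{\sigma^2}{2N}V(a,b)\le K(a,b).
\]
Here $K(a,b)$ is defined as the larger of the middle expression and the same expression with $a$ and $b$ interchanged. In a tree directed toward $a$, each other vertex is the tail of exactly one edge. Writing $\mathrm{MST}$ for the weight of a minimum spanning tree, we get
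\begin{equation}\label{eq:mst}
\mathrm{MST}(H)\le\frac{\sigma^2}{2N}\cE(a)+\sum_{b\ne a}U(b)\le\mathrm{MST}(K).
\end{equation}
It remains to show that the two ends of \eqref{eq:mst} are equal.

Suppose $H(a,b)<\lambda$, and take a curve from $a$ to $b$ in $\{U<\lambda\}$. The gradient flow from any point converges to a point of $\cC$. For $c\in\cC$, let $X_c$ be the closure of the set of points of the curve that flow to $c$. If $X_c$ meets $X_{c'}$, we can climb from $c$ by reversed gradient descent to near a common point, cross a short segment, and descend to $c'$. The reverse route is also available, so $K(c,c')<\lambda$ by \eqref{eq:steer}.

The finitely many closed sets $X_c$ cover the connected curve. Hence $a$ and $b$ are joined by a chain of pairs with $K<\lambda$. The graphs $\{H<\lambda\}$ and $\{K<\lambda\}$ on $\cC$ therefore have the same components for every $\lambda$. By Kruskal's algorithm, $\mathrm{MST}(H)=\mathrm{MST}(K)$.
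\end{proof}

For part (ii), the idea is that averaging two groups in a region where $U$ is concave raises $\sum_nU(x_n)$ at no cost. We make this shortcut profitable on the way out of the global minimum only.

\begin{proof}[Proof of (ii)]
Replacing $U$ by $\lambda^2U(\cdot/\lambda)$ and $\sigma$ by $\lambda\sigma$ dilates all plans without changing their costs. It multiplies $B$ by $\lambda$ and preserves $L$. We may therefore assume $\sigma^2h=960\pi\e$, where $\e$ is a small absolute constant fixed below. Let $S$ attain the minimum in \eqref{eq:h}, and put $p=|S|/N\le1/2$.

Choose $U\in C^2(\R)$ such that $U'$ vanishes exactly at $-2,0,2$, $|U'|\le4$ on $[-4,4]$,
\[
U'(z)=\begin{cases}\sin((z+2)/\e),&-2\le z\le-2+3\e,\\ -2\pi\e\sin(\pi z/2),&-1\le z\le3,\\ z,&|z|\ge4,\end{cases}
\]
and $U(0)-U(-2)=8\e+p\e/40$. This is possible because the prescribed pieces contribute less than $6\e$ to $\int_{-2}^0U'$. To make the construction uniform, fix such a function for $p=0$, and add to $U'$ a multiple of a fixed smooth bump supported in $(-3/2,-1)$. Then $U\in\cU(8,L_0)$, with $L_0$ depending only on $\e$. Since $U(0)-U(2)=8\e$, the global minimum is $-2$. We show that the network selects $2$.

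\emph{Leaving $2$.} Apply Lemma~\ref{lm:climb} with $\mathcal D=[0,2]$, $\Gamma=2\pi\e$, $\Lambda=5$ and $R=4$. To check (a), note that $|U''|\le1$ on $[-1,3]$. For $y\in\mathcal D$ and $z\notin[-1,3]$ we have $|y-z|\ge1$, and $|U'(y)-U'(z)|\le1+\max(4,|z|)\le5|y-z|$. Conditions (b) and (c) hold for small $\e$. Use the interval that ends at the first visit of $\bar x$ to $0$ and begins at the preceding last visit to $2$. This gives
\begin{equation}\label{eq:exit2}
\min\{V(2,0),V(2,-2)\}\ge\frac{2N}{\sigma^2}\,8\e .
\end{equation}

\emph{Leaving $-2$.} Let $\varphi'=\sin\varphi$ with $\varphi(0)=2$, and let $\tau>0$ satisfy $\varphi(\tau)=3$. As $\varphi(-\infty)=0$, there is an absolute $T\ge1$ with $\tau^2\varphi(\tau+1-T)^2\le0.1$. Fix $\e$ small enough that also $\sigma^2hT\le0.05$. For $s\in[-\e T,0]$, define
\[
y(s)=-2+\e\varphi(s/\e),\qquad z(s)=-2+\e\varphi\big(s/\e+\tau\min\{1,s/\e+T\}\big).
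\]
The paths start together and end at $y(0)=-2+2\e$ and $z(0)=-2+3\e$. They satisfy $\dot y=U'(y)$ and $\int(\dot z-U'(z))^2\le0.1\e$.

Climb in consensus, by reversed gradient descent, from $-2$ to $y(-\e T)$. Then run a phase with partition $P_S$ in which $S$ follows $z$ and $S^c$ follows $y$. Project to consensus, climb in the same way to $0$, and descend to $2$.

The outage costs $h|S|\e T\le0.05|S|\e/\sigma^2$. The last term of \eqref{eq:steer} contributes at most $0.05|S|\e/\sigma^2$ in total. On $[y(0),z(0)]$ we have $U''\le-0.4/\e$, so the projection gains the height
\[
U\big(pz(0)+(1-p)y(0)\big)-pU(z(0))-(1-p)U(y(0))\ge0.2\,p(1-p)\e\ge0.1\,p\e .
\]
Adding the costs by means of \eqref{eq:steer} gives
\[
V(-2,2)\le\frac{2N}{\sigma^2}\Big(8\e+\frac{p\e}{40}-0.1\,p\e+0.05\,p\e\Big)<\frac{2N}{\sigma^2}\,8\e .
\]
Since $V(0,2)=0$, this and \eqref{eq:exit2} prove \eqref{eq:select}. We may take $B_0=8/\sqrt{960\pi\e}$.
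\end{proof}

\begin{remark}\label{rem:expander}
If the links of a fixed graph fail independently with probability $q$, then $h$ is $\log(1/q)$ times the Cheeger constant $\min_{1\le|S|\le N/2}|\partial S|/|S|$. On a family of expanders, one noise level $\sigma$ therefore guarantees global optimality over $\cU(B,L)$ for every $N$. The next theorem shows that on rings and tori there are objectives for which no noise level does.
\end{remark}

\subsection{Large Networks Select by Steepness}
Let the agents form the torus $(\mathbb Z/k\mathbb Z)^D$, with $k\ge3$ and $N=k^D$. The case $D=1$ is the ring. Each link fails independently with probability $q\in(0,1)$ at each iteration. All agents have the same objective $U$ and the same noise model, neither depending on $N$. Gradient noise is allowed. Put
\[
s_N=\log N\quad(D=1),\qquad s_N=N^{1-1/D}\quad(D\ge2).
\]

\begin{theorem}\label{th:large}
In this setting the following hold as $N\to\infty$.
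\begin{enumerate}
\item[(i)] If $a\ne b$ are nondegenerate local minima of $U$, then $V(a,b)=\Theta(s_N)$.
\item[(ii)] Let $b$ be any nondegenerate local minimum of $U$, and let $\eta>0$. There is $\tilde U$ satisfying Assumption~\ref{ass:U}, with the same critical points as $U$, with $\sup|\tilde U-U|\le\eta$, and with $\tilde U=U$ outside the $\eta$-ball around $b$, that has the following property. For every $q\in(0,1)$, every $\sigma>0$ and every gradient noise, all sufficiently large tori of dimension $D$ with common objective $\tilde U$ select $b$.
\item[(iii)] Let $D=d=1$, and let $U$ have three critical points, two of which are nondegenerate minima $a$ and $b$. Define
\[
r_a=\max_{z\ne a}\frac{U'(z)}{a-z},\qquad r_b=\max_{z\ne b}\frac{U'(z)}{b-z}.
\]
Then
\[
V(a,b)\sim\frac{2\log(1/q)}{r_a}\log N,\qquad V(b,a)\sim\frac{2\log(1/q)}{r_b}\log N .
\]
All sufficiently large rings select $b$ if $r_a>r_b$, and $a$ if $r_b>r_a$.
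\end{enumerate}
\end{theorem}

The maximum defining $r_a$ is attained on the inner wall of the well of $b$. Thus $r_a$ measures the steepness of that wall, relative to its distance from $a$. The mechanism is the following. A bounded number of agents cross the barrier and are protected by an outage. This group absorbs one neighbor at a time, and slides back down its own well after each absorption. It grows exponentially, at a rate set by the slope.

\begin{proof}
We use two facts about the torus. First, $|\partial S|\ge|S|^{1-1/D}$ for $1\le|S|\le N/2$, since this already holds in the grid \cite{BL}. Second, by filling the cubes $\{1,\dots,j\}^D$ in turn, we obtain nested connected sets $S_m$ with $|S_m|=m$ and $|\partial S_m|\le C_Dm^{1-1/D}$. On the ring, $|\partial S|\ge2$ for all nonempty proper $S$, with equality for the $S_m$, $m<N$. Let $P_m$ be the partition into $S_m$ and the components of its complement. It is feasible, and $J(P_m)=|\partial S_m|\log(1/q)$. Below, $O(1)$ denotes a quantity bounded in $N$.

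\emph{Step 1: upper bounds.} Let $b$ be a nondegenerate local minimum, and let $a\ne b$ be any critical point. Suppose that the radial derivative of $U$ about $b$ is positive for $0<|z-b|\le2\varrho$, and at least $\Gamma>0$ for $\varrho\le|z-b|\le2\varrho$. Such $\varrho$ and $\Gamma$ exist. Fix an integer $m_0\ge2|a-b|/\varrho$. In a phase with partition $P_{m_0}$, steer $S_{m_0}$ from $a$ to $b$ at cost $O(1)$. The other agents rest at $a$.

Suppose that $m\ge m_0$, that $S_m$ is at a common point within $\varrho$ of $b$, and that all other agents are at $a$. Start a phase with partition $P_{m+1}$ and zero control. The projection displaces the group by at most $2|a-b|/(m+1)\le\varrho$. Gradient descent brings $S_{m+1}$ back within $\varrho$ of $b$ in time at most $2|a-b|/(\Gamma(m+1))$. Once $m=N$, the network descends to $b$ for free. Summing the costs of the outages gives
\begin{equation}\label{eq:up}
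V(a,b)\le\frac{C_D|a-b|}\Gamma\log(1/q)\,s_N+O(1).
\end{equation}

In the setting of (iii), hold the group instead at a point $y$ that attains $r_a$. This point lies in the basin of $b$, and $|U'(y)|=r_a|y-a|$. Each projection displaces the group toward $a$ by $|y-a|/(m+1)$. For $m_0$ large enough, gradient descent returns it to $y$, in time $(1+o(1))/(r_am)$ as $m\to\infty$. Hence
\begin{equation}\label{eq:upring}
V(a,b)\le(1+o(1))\frac{2\log(1/q)}{r_a}\log N .
\end{equation}

\emph{Step 2: lower bounds.} Let $a$ be a nondegenerate local minimum, and choose $\rho,\nu>0$ with
\begin{equation}\label{eq:local}
\langle z-a,\nabla U(z)\rangle\ge\nu|z-a|^2\qquad\text{for }|z-a|\le\rho .
\end{equation}
For $\delta>0$, define
\[
\psi(z)=\sqrt{\delta^2+|z-a|^2}-\delta,\qquad X=\sum_n\psi(x_n),\qquad g(z)=\nu\delta|\nabla\psi(z)|^2-\langle\nabla\psi(z),\nabla U(z)\rangle .
\]
Write $\psi_\rho$ for the value of $\psi$ on $\{|z-a|=\rho\}$. Jumps do not increase $X$. By \eqref{eq:local}, $g\le0$ on $\{|z-a|\le\rho\}$. Outside this ball, $g$ is bounded above by some $K>0$, because $\langle z-a,\nabla U(z)\rangle\ge0$ for large $|z|$.

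Let $\omega$ be a continuous function with values in $[0,\omega_0]$, where $\omega_0=2\nu\delta/\bar\sigma^2$. In a phase, the gradient of $X$ is constant on blocks. By Young's inequality and \eqref{eq:subg},
\begin{equation}\label{eq:hj}
\frac d{ds}\int_0^X\omega=\omega(X)\sum_n\langle\nabla\psi(x_n),u_n-\nabla U(x_n)\rangle\le\cI(v)+\omega(X)\sum_{n\in S}g(x_n),
\end{equation}
where $S=\{n:|x_n-a|>\rho\}$.

A plan from $\va$ to another critical point takes $X$ from $0$ to more than $N\psi_\rho$. Stop it when $X$ first reaches $N\psi_\rho/2$. Until then $|S|\le X/\psi_\rho\le N/2$. Since $S$ is a union of blocks, $J(P)\ge|\partial S|\log(1/q)$. Choose $\delta=1$ and
\[
\omega(X)=\min\Big\{\omega_0,\ \frac{\log(1/q)}K\Big(\frac{X}{\psi_\rho}\Big)^{-1/D}\Big\}.
\]
The last term of \eqref{eq:hj} vanishes if $S$ is empty, and otherwise is at most $|S|^{1-1/D}\log(1/q)\le J(P)$. So the cost of the plan is at least $\int_0^{N\psi_\rho/2}\omega$, and
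\begin{equation}\label{eq:low}
\min_{a'\ne a}V(a,a')\ge c_*\log(1/q)\,s_N-O(1),
\end{equation}
where $c_*>0$ depends only on $D$, $\rho$ and $K$.

In the setting of (iii), fix $r>r_a$. For $|z-a|>\rho$ we have $g(z)\le\nu\delta+r_a|z-a|$, which is at most $r\psi(z)$ if $\delta$ is small. With $\omega(X)=\min\{\omega_0,2\log(1/q)/(rX)\}$, the last term of \eqref{eq:hj} is at most $2\log(1/q)\le J(P)$ whenever $S$ is nonempty. Therefore
\begin{equation}\label{eq:lowring}
\min_{a'\ne a}V(a,a')\ge\frac{2\log(1/q)}r\log N-O(1).
\end{equation}

\emph{Step 3: conclusion.} Part (i) follows from \eqref{eq:up} and \eqref{eq:low}. The asymptotics in (iii) follow from \eqref{eq:upring} and \eqref{eq:lowring}, applied in both directions. Descent from the third critical point to either minimum is free, so the selection rule follows from \eqref{eq:select}.

For (ii), take the constants $\rho,\nu,K,c_*$ of Step 2 for $U$ at the point $b$. Choose $\Gamma>C_D\max_{a\in\cC}|a-b|/c_*$, with $C_D$ as in \eqref{eq:up}. Then choose $\varrho>0$ with $3\varrho\le\min(\rho,\eta)$ and $2\Gamma\varrho\le\eta$. Let $\chi:[0,\infty)\to[0,\eta]$ be smooth and nonincreasing, constant near $0$, zero on $[3\varrho,\infty)$, and such that $\chi'\le-\Gamma$ on $[\varrho,2\varrho]$. Put
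\[
\tilde U(z)=U(z)-\chi(|z-b|).
\]
This function still satisfies \eqref{eq:local} at $b$, and it equals $U$ outside the $\rho$-ball. So it has the same critical points, and \eqref{eq:low} holds for it at $b$ with the same $c_*$. It also satisfies \eqref{eq:up} with the chosen $\Gamma$. Since $s_N\to\infty$, condition \eqref{eq:select} holds for large $N$. The construction of $\tilde U$ used neither $q$ nor the noise.
\end{proof}

\section{Conclusions}
When the noise is proportional to the step size, connectivity in the mean is enough for consensus but not for global optimization. Rare outages can make any nondegenerate local minimum the limit. The global minimum is safe up to a gradient scale of order $\sigma\sqrt h$, and on large rings and tori steepness can override depth at every noise level. The threshold is sharp only up to constants, which were not optimized. The results are asymptotic: the step size tends to zero for a fixed network, and the size of the network is increased afterwards. How small the step size must be for a given $N$ is not determined here.

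\end{document}
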